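# Hammersley–Clifford and Darmois–Skitovich theorems for rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative ranks allow conditional independence to be defined for rankings, but only after a variable graph, such as an insertion ordering of the items, has been chosen. We prove two theorems about the role of this choice. The first removes it. We define *conditional riffled independence*, which needs no insertion ordering, and determine exactly when it has a Hammersley–Clifford theorem. For an incomplete graph, every positive Markov model factorizes over the partial rankings of the cliques if and only if the complement of the graph is connected and not bipartite. With bounded degree and interaction strength, these models can be learned from $O(\log n)$ rankings of $n$ items in polynomial time. The second theorem identifies the choice. If a positive model has relative rank graphs of degree at most $d$ in two insertion orderings, then each item either has the same predecessors in both, up to $O(d)$ exceptions, or behaves as in a Mallows model against all but $O(d)$ of its predecessors. No genericity or faithfulness is assumed, and the linear dependence on $d$ is optimal.

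## 1 Introduction

A theory of graphical models needs a theorem that turns independence statements into a factorization. It also needs an account of which parts of the structure are determined by the distribution. For ordinary random vectors, the first is the Hammersley–Clifford theorem (Lauritzen, 1996). For rankings, mutual exclusivity prevents its direct use.

Riffled independence (Huang and Guestrin, 2009, 2012) is an unconditional notion suited to rankings: two groups of items are ranked independently and then interleaved. In closing their first paper, Huang and Guestrin asked whether a conditional version could support an analogue of graphical models. Csiszár (2007) had obtained log-linear models from a different kind of conditional independence, based on sets of absolute ranks and a fixed labeling of the items.

Pérez (2026) introduced *relative rank networks* (RRNs), which are Bayesian networks over relative rank variables (RRVs). An RRN determines a distribution on full rankings when its variable graph is complete, that is, when it is given by an insertion ordering. That work expresses repeated insertion models (Doignon et al., 2004) as RRNs, and shows that riffled independence is the conjunction of two RRV independences in *two different* insertion orderings. It leaves the selection of the variable graph open.

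We study what happens when independences in different insertion orderings hold together. This gives a positive answer to the question of Huang and Guestrin, and it shows to what extent a sparse RRN determines its insertion ordering. The second result parallels the theorem of Darmois (1953) and Skitovich (1953), by which Gaussian variables are the only obstruction to identifying a linear mixing. Mallows models play the Gaussian role here. The closest identifiability result we know, due to Meek and Meilă (2014), concerns a parametric family of inversion models.

**Contributions.**

- We define conditional riffled independence and characterize the graphs on which its Markov property is equivalent to clique factorization (Theorem 3.2).
- We give guarantees for structure learning and exact inference in the resulting models (Theorem 3.4 and Proposition 3.5).
- We prove a Darmois–Skitovich theorem for RRNs (Theorem 4.3), and derive the form of every model that is sparse in two unrelated insertion orderings (Theorem 4.5).

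All proofs are in the appendices.

**Notation.** The set $V$ contains $n$ items, and a ranking is a bijection $\sigma:V\to\{1,\dots,n\}$. Its partial ranking on $S\subseteq V$ is $\sigma^S$. A ranking model $p$ is *positive* if $p(\sigma)>0$ for all $\sigma$, and then we write $F=\log p$. A permutation $g$ of $V$ acts on functions by $(gf)(\sigma)=f(\sigma\circ g)$. The group $\mathrm{Sym}(A)$ consists of the permutations that fix all items outside $A$. Graphs are undirected and have vertex set $V$. The complement of $G$ is $\overline G$, the set of neighbors of $v$ in $G$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$.

## 2 Conditional riffled independence

Let $\bar\pi$ be an insertion ordering in which item $v$ has position $\pi(v)$, and let $P_v=\{u:\pi(u)<\pi(v)\}$. Its RRVs are
$$X_v(\sigma)=1+|\{u\in P_v:\sigma(u)<\sigma(v)\}|.$$
The ranking is rebuilt by inserting each item $v$ in turn at position $X_v$. We use two facts.

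- **(R1)** The map $\sigma\mapsto X(\sigma)$ is a bijection onto $\prod_v\{1,\dots,\pi(v)\}$. The coordinates of an initial segment of $\bar\pi$ encode exactly its partial ranking. The other coordinates encode exactly the ranks in $\sigma$ of the other items (Pérez, 2026, Proposition 6.1 and Lemma F.1).
- **(R2)** Rearranging a run of consecutively ranked items changes only coordinates of items in the run. Exchanging two consecutive items changes only the coordinate of the one inserted later, and changes it by one.

The second fact is immediate from the definition.

**Definition 2.1 (Conditional riffled independence).** Let $A,B,C$ be disjoint with union $V$, where $A$ and $B$ are non-empty. Take an insertion ordering that lists $A$, then $C$, then $B$. We write $A\triangleleft B\mid C$ if $X_A\perp X_B\mid X_C$. We say that $A$ and $B$ are *riffle independent given $C$*, written $A\perp_r B\mid C$, if both $A\triangleleft B\mid C$ and $B\triangleleft A\mid C$ hold.

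By (R1), $A\triangleleft B\mid C$ says that $\sigma^A$ is independent of the ranks of $B$, once the positions of the items of $C$ in $\sigma^{A\cup C}$ are known. The definition therefore depends only on the three sets. For $C=\varnothing$ it is riffled independence, by Theorem 6.5 of Pérez (2026).

To combine statements from different orderings, we express them in common coordinates. Let $\mathcal L_S$ be the space of real functions of $\sigma^S$. Let $\mathcal H_S$ be the orthogonal complement of $\sum_{T\subsetneq S}\mathcal L_T$ in $\mathcal L_S$ under the uniform distribution.

**Lemma 2.2 (Potentials).** *Every function $f$ of a ranking has a unique expansion $f=\sum_{S\subseteq V}f_S$ with $f_S\in\mathcal H_S$. Moreover, $f\in\mathcal L_U$ if and only if $f_S=0$ for all $S\not\subseteq U$, and $(gf)_{g(S)}=g f_S$ for every permutation $g$.*

We call $f_S$ the *potential* of $f$ on $S$. The lemma is a variant of the multiresolution decomposition of Clémençon et al. (2014). In these coordinates, an independence statement ties potentials together.

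**Lemma 2.3 (Tied potentials).** *A positive model satisfies $A\triangleleft B\mid C$ if and only if $F_{g(S)}=gF_S$ for every $g\in\mathrm{Sym}(A)$ and every $S$ that meets $B$.*

## 3 Markov fields for rankings

### 3.1 Factorization

**Definition 3.1 (Markov model and ranking field).** A ranking model is *Markov* for $G$ if $A\perp_r B\mid C$ holds for all $A,B,C$ as in Definition 2.1 with no edge between $A$ and $B$. It is a *ranking field* on $G$ if
$$p(\sigma)\propto\prod_{K\text{ clique of }G}\psi_K(\sigma^K)$$
for some positive functions $\psi_K$.

Ranking fields with factors on edges only are the paired comparison models of Babington Smith (1950), restricted to $G$.

**Theorem 3.2 (Hammersley–Clifford theorem for rankings).** *Let $G$ be a graph that is not complete. Every ranking field on $G$ is Markov for $G$. Every positive Markov model for $G$ is a ranking field on $G$ if and only if $\overline G$ is connected and not bipartite.*

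For a complete graph, both classes contain all positive models.

In the classical proof, a missing edge directly forces potentials to vanish. Here it only says that an item treats its non-neighbors symmetrically, which still allows it to react to how many of them precede it. The proof shows that the symmetries seen by different items together eliminate all such effects. It does so with a token game on $\overline G$, in the spirit of the graph puzzles of Wilson (1974) but with a different move.

**Corollary 3.3 (Sparse graphs).** *If $G$ has maximum degree at most $d$ and $n\ge 2d+3$, then the positive Markov models for $G$ are exactly the ranking fields on $G$.*

The bound is sharp. For $n=2d+2$, take two disjoint cliques of size $d+1$. The complement is bipartite, and the Markov models are the riffle shuffle models, which have an extra factor for the interleaving.

### 3.2 Learning and inference

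The next result adapts pseudo-likelihood (Besag, 1975) and exhaustive neighborhood search (Bresler et al., 2013). Pseudo-likelihoods for other permutation models appear in Tran and Venkatesh (2014) and Mukherjee (2016).

**Theorem 3.4 (Structure learning).** *Fix $d$ and $\lambda$, and let $\varepsilon,\delta\in(0,1/2)$. Let $p$ be a ranking field on an unknown graph of maximum degree at most $d$, with $\sum_{S\ni v}\|F_S\|_\infty\le\lambda$ for all $v$. From*
$$M=O_{d,\lambda}\left(\varepsilon^{-4}\log\frac{n}{\varepsilon\delta}\right)$$
*independent rankings, one can compute estimates that, with probability at least $1-\delta$, satisfy $\|\widehat F_S-F_S\|_\infty\le\varepsilon$ for all $S\neq\varnothing$. The running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

Only the nonzero estimates are listed. If every edge lies in a set $S$ with $\|F_S\|_\infty>2\varepsilon$, then thresholding the estimates at $\varepsilon$ recovers the graph.

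Inference can be carried out directly for preference queries. The following result extends the treewidth bound for counting linear extensions (Kangas et al., 2016) to weighted factors.

**Proposition 3.5 (Exact inference).** *Let $p$ be a ranking field on $G$ with given factors, and let $E$ be a set of prescribed pairwise comparisons. Suppose we are given an elimination ordering of width $t\ge1$ for $G$ with the pairs in $E$ added as edges. Then the normalizing constant and the probability of $E$ can be computed with $n^{O(t)}$ arithmetic operations.*

## 4 Identifiability of the insertion ordering

We now consider models specified in one insertion ordering, and ask in which other orderings they can be sparse.

### 4.1 Displaced items

**Definition 4.1 (Sparse model).** A positive model is *$d$-sparse for $\bar\pi$* if $F$ is a sum of functions of $X_K$, where $K$ ranges over the cliques of a graph of maximum degree at most $d$.

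This includes every positive RRN with insertion ordering $\bar\pi$ whose moralized factorization graph has maximum degree at most $d$. The $0$-sparse models are the positive repeated insertion models.

If $b$ is ranked immediately before $c$ in $\sigma$, define the log-odds
$$D_{bc}(\sigma)=F(\sigma)-F(\sigma\text{ with $b$ and $c$ exchanged}).$$

**Definition 4.2 (Geometric item).** An item $c$ is *$k$-geometric for $\bar\pi$* if there is a constant $\theta_c$ such that $D_{bc}\equiv\theta_c$ for every $b$ with $\pi(c)-\pi(b)>k$.

Thus the odds of $c$ against a distant predecessor depend neither on that predecessor nor on the rest of the ranking. All items are $0$-geometric in the generalized Mallows model $p\propto\exp(\sum_v\theta_vX_v)$ of Fligner and Verducci (1986). Equal parameters give the model of Mallows (1957).

For a second insertion ordering $\bar\tau$ with predecessor sets $Q_v$, define the *displacement*
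$$\mathrm{dis}(v)=\max\{|P_v\setminus Q_v|,\ |Q_v\setminus P_v|\}.$$
It is at least $|\pi(v)-\tau(v)|$.

**Theorem 4.3 (Darmois–Skitovich theorem for rankings).** *Let $p$ be $d$-sparse for both $\bar\pi$ and $\bar\tau$, possibly with different graphs. Then every item $c$ with $\mathrm{dis}(c)\ge 8d+4$ is $(10d+3)$-geometric for both orderings.*

The geometric alternative is necessary, because a Mallows model is $0$-sparse for its central ordering and for the reverse ordering. The threshold must also grow linearly with $d$. Indeed, let $F$ be an arbitrary function of the ranks of the last $d+1$ inserted items. By (R1), the model is $d$-sparse for every reordering of these items, which allows displacement $d$. For large $n$ and a generic function, none of them is $(10d+3)$-geometric.

The theorem gives a condition for identifiability that can be read from the parameters. Let $h$ be the distribution of $X$.

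**Corollary 4.4 (Identifiability).** *Let $p$ be $d$-sparse for $\bar\pi$. Suppose that, for some fixed value $x_{-c}$ of the other RRVs, the ratios*
$$h(x_c+1,x_{-c})/h(x_c,x_{-c}),\qquad 1\le x_c<\pi(c),$$
*cannot be made all equal by deleting at most $11d+3$ of them. Then $\mathrm{dis}(c)\le 8d+3$ for every ordering in which $p$ is $d$-sparse.*

### 4.2 Unrelated orderings

When all items are displaced, the ranking fields of Section 3 appear again.

**Theorem 4.5 (Unrelated orderings).** *Let $p$ be $d$-sparse for $\bar\pi$, with graph $G$, and for $\bar\tau$. If $\mathrm{dis}(v)\ge8d+4$ for all $v$, then*
$$p(\sigma)\propto\exp\Big(\sum_v\theta_vX_v(\sigma)\Big)\prod_v\psi_v(\sigma),$$
*where $\psi_v$ depends only on the comparisons of the pairs in*
$$E_v=\{(b,a):a\in N[v],\ 0<\pi(a)-\pi(b)\le10d+3\}.$$
*The condition on displacements holds when $\bar\tau$ is the reverse of $\bar\pi$ and $n\ge16d+8$. In that case the $\theta_v$ can be taken equal, and if also $d=0$, then $p$ is a Mallows model.*

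Such a model is a generalized Mallows model multiplied by a ranking field whose degree is bounded in terms of $d$.

For reversal there is a converse. By (R1), the comparison of two items is determined by the RRVs of the interval of $\bar\pi$ that they span, in either direction. Multiply a Mallows model by factors that each involve at most $m$ comparisons between items at distance at most $m$, with each item in at most $m$ factors. The result is $O(m^4)$-sparse in both directions. Up to the value of the degree bound, this classifies the models that are sparse for an ordering and its reverse.

## 5 Conclusions

Combining relative rank independences across insertion orderings gives undirected graphical models for rankings. They have an exact factorization theorem, and they support structure learning and inference without a variable graph. The same viewpoint shows that Mallows-type behavior is the only obstruction to locating an item, within $O(d)$ positions, in the insertion ordering of a sparse RRN.

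Both main theorems assume positivity. The identifiability results concern complete variable graphs and bounded degree. We do not treat factorization graphs with few parents but unboundedly many children per item.

## A Placing an item next to a pair

This appendix shows that an item from a large set can be placed next to a consecutive pair while a few RRVs are held fixed. The item is selected by the last-minimum argument familiar from ballot problems. Let $Y$ be the RRVs of $\bar\tau$. Here "earlier" and "later" refer to $\bar\tau$.

**Lemma A.1 (Placement).** *Let $b$ be immediately before $c$ in $\sigma$, and let $m$ be the later of the two. Let $J$ be a set of at most $d$ items. Let $U$ be a set of at least $2d+2$ items, all later than $m$ and outside $J$. Let $\sigma^*$ either equal $\sigma$, or arise from it by exchanging two consecutive items outside $\{b,c\}$ whose later member $e$ lies in $J$.*

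*Then there are $z\in U$ and rankings $\rho,\rho^*$, both containing the run $z\,b\,c$, such that:*

1. *on $J\cup\{m\}$, $Y(\rho)$ agrees with $Y(\sigma)$ and $Y(\rho^*)$ agrees with $Y(\sigma^*)$;*
2. *$Y(\rho)$ and $Y(\rho^*)$ differ at most in coordinate $e$.*

*Proof.* Assign weights to the items later than $m$: $+1$ to those in $U$, $-3$ to $e$, $-2$ to the other items of $J$, and $0$ to the rest. The total is at least $(2d+2)-(2d+1)>0$. Consider the partial sums along $\bar\tau$, including the empty sum, and let $z$ be the item following their last minimum. Then $z\in U$, and every sum of consecutive weights starting at $z$ is at least $1$.

We build both rankings by insertion. Before $z$, use the coordinates of $\sigma$ and $\sigma^*$, respectively. The two partial rankings contain the run $b\,c$ at the same position. Insert $z$ immediately before $b$ in both. After $z$, the items of $J$ keep their original coordinates. The other items are *free*, and each receives the same coordinate in both rankings.

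At each stage, let $R$ be the set of numbers $r$ such that some choice of the free coordinates leaves $z\,b\,c$ at positions $r+1,r+2,r+3$ in both rankings. Initially $|R|=1$.

- A free item can be inserted first or last. The new set contains $R\cup(R+1)$, so a non-empty $R$ gains at least one element.
- A prescribed insertion at position $x$ sends $r\le x-4$ to $r$, and sends $r\ge x-1$ to $r+1$. At most two elements are lost.
- The item $e$ is inserted at $x$ in one ranking and at $x+1$ in the other. This sends $r\le x-4$ to $r$, and sends $r\ge x$ to $r+1$. At most three elements are lost.

By induction, $|R|$ is at least the sum of the weights from $z$ to the current item. Hence $R$ is non-empty at the end, which gives $\rho$ and $\rho^*$. ∎

## B Proofs of theoretical results

### B.1 Proof of Lemma 2.2 (Potentials)

Induction on $|U|$ gives $\mathcal L_U=\sum_{S\subseteq U}\mathcal H_S$.

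Suppose that $\sum_Sf_S=0$ with $f_S\in\mathcal H_S$ not all zero. Choose $S$ maximal under inclusion with $f_S\ne0$. Restrict the identity to rankings that begin with the items of $V\setminus S$ in a fixed order. Every other nonzero $f_T$ becomes a function of $\sigma^{T\cap S}$, and $T\cap S\subsetneq S$ by maximality. Thus $f_S\in\sum_{T\subsetneq S}\mathcal L_T$, so $f_S=0$, a contradiction.

This proves uniqueness and the description of $\mathcal L_U$. Finally, $g$ preserves the inner product and maps $\mathcal L_S$ onto $\mathcal L_{g(S)}$, so it maps $\mathcal H_S$ onto $\mathcal H_{g(S)}$. ∎

### B.2 Proof of Lemma 2.3 (Tied potentials)

The distribution of $X$ is positive on a product space. Hence $X_A\perp X_B\mid X_C$ holds if and only if $F$ is a function of $(X_A,X_C)$ plus a function of $(X_C,X_B)$. By (R1), this means
$$F=F_1+F_2,\qquad F_1\in\mathcal L_{A\cup C},\qquad F_2\text{ invariant under }\mathrm{Sym}(A).\tag{1}$$

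Equation (1) implies $F-gF\in\mathcal L_{A\cup C}$ for all $g\in\mathrm{Sym}(A)$. Conversely, this condition implies (1), with $F_2$ the average of the functions $gF$. The potential of $F-gF$ on $g(S)$ is $F_{g(S)}-gF_S$, and $g(S)$ meets $B$ exactly when $S$ does. Lemma 2.2 completes the proof. ∎

### B.3 Proof of Theorem 3.2 (Hammersley–Clifford theorem)

**i) Ranking fields are Markov.** If no edge joins $A$ and $B$, then each clique lies in $A\cup C$ or in $B\cup C$. Functions in $\mathcal L_{B\cup C}$ are invariant under $\mathrm{Sym}(A)$, so (1) holds. The same argument applies with $A$ and $B$ exchanged.

**ii) The condition on $\overline G$ is sufficient.** Let $p$ be positive and Markov, and let $S$ contain an edge $\{a,b\}$ of $\overline G$. We must show $F_S=0$. Define
$$\Gamma=\{\gamma\in\mathrm{Sym}(S):\gamma F_S=F_S\}.$$
It suffices to show $\Gamma=\mathrm{Sym}(S)$, since $F_S$ is then both constant and orthogonal to the constants.

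Place a token on each vertex of $S$, named after that vertex. Take a walk $v_0=a,\ v_1=b,\ v_2,\dots$ in $\overline G$. At step $i\ge1$, exchange the contents of $v_{i-1}$ and $v_{i+1}$, doing nothing if these vertices coincide. Let $t_i$ be this permutation of $V$, and put $g_i=t_i\cdots t_1$. After step $i$, the tokens $a$ and $b$ occupy $\{v_i,v_{i+1}\}$. Token $a$ jumps at odd steps and token $b$ at even steps.

Neither $v_{i-1}$ nor $v_{i+1}$ is adjacent to $v_i$ in $G$, and $v_i\in g_{i-1}(S)$. Lemma 2.3, with $A=\{v_{i-1},v_{i+1}\}$ and $B=\{v_i\}$, gives by induction
$$F_{g_i(S)}=g_iF_S.$$
Therefore, whenever $g_i(S)=g_j(S)$, the restriction of $g_j^{-1}g_i$ to $S$ lies in $\Gamma$. In particular, if a token $x\in\{a,b\}$ jumps onto a vertex holding a third token $z$, then $(x\,z)\in\Gamma$. We say that $x$ *hits* $z$.

Since $\overline G$ is connected, some walk visits every vertex. A third token stays in place until it is hit. Hence, for each $z\in S\setminus\{a,b\}$, the group $\Gamma$ contains $(a\,z)$ or $(b\,z)$. It remains to prove $(a\,b)\in\Gamma$, since these transpositions then generate $\mathrm{Sym}(S)$.

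Choose a walk that reaches a cycle of odd length $\ell$ and then goes around it indefinitely. Consider a time at which $a$ and $b$ are both moving around the cycle.

- Suppose no third token is on the cycle. After $\ell$ further steps, $a$ and $b$ have exchanged places and all other tokens are unmoved. So $(a\,b)\in\Gamma$.
- Otherwise, some token $z$ on the cycle is hit, say at step $i$. It moves to $v_{i-1}=v_{i-1+\ell}$ and is next hit at step $i+\ell-2$. As $\ell-2$ is odd, both $a$ and $b$ hit $z$. So $(a\,z),(b\,z)\in\Gamma$, and again $(a\,b)\in\Gamma$.

Thus only cliques of $G$ have nonzero potentials, and $p$ is a ranking field.

**iii) The condition on $\overline G$ is necessary.** Since $G$ is not complete, $\overline G$ has an edge $\{a,b\}$. In each case we give a function $f$ such that $p\propto e^f$ is Markov and has a nonzero potential on a set containing $a$ and $b$. By Lemma 2.2, such a model is not a ranking field on $G$. Note that if no edge of $G$ joins $A$ and $B$, then $A$ and $B$ are completely joined in $\overline G$.

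Suppose $\overline G$ is bipartite with sides $V_1,V_2$. Take
$$f(\sigma)=\sum_{u\in V_1,\,v\in V_2}\operatorname{sgn}(\sigma(u)-\sigma(v)).$$
Each of $A$ and $B$ lies in a single side, so $f$ is invariant under $\mathrm{Sym}(A)$ and $\mathrm{Sym}(B)$. By (1), the model is Markov. Each summand lies in $\mathcal H_{\{u,v\}}$, so $f_{\{a,b\}}\ne0$.

Suppose $\overline G$ is disconnected. Let $K$ be the component containing $a$ and $b$, let $w\notin K$, and take
$$f(\sigma)=\sum_{\{u,v\}\subseteq K,\ u\ne v}\Big(\mathbf 1\{w\text{ is ranked between $u$ and $v$}\}-\tfrac13\Big).$$
The set $A\cup B$ lies in one component. If this component is $K$, then $f$ is invariant under $\mathrm{Sym}(A)$ and $\mathrm{Sym}(B)$. Otherwise $K\subseteq C$, so $f$ lies in $\mathcal L_{A\cup C}$ or $\mathcal L_{B\cup C}$. In both cases (1) holds in both directions.

Each summand has mean zero and is invariant under reversing the ranking, so it is orthogonal to the constants and to every pairwise sign. It therefore lies in $\mathcal H_{\{u,v,w\}}$, and $f_{\{a,b,w\}}\ne0$. ∎

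### B.4 Proof of Corollary 3.3

Every degree in $\overline G$ is at least $n-1-d>n/2$. Any two vertices therefore have a common neighbor, so $\overline G$ is connected and contains a triangle. Theorem 3.2 applies. ∎

### B.5 Proof of Theorem 3.4 (Structure learning)

Fix $v$. Let $\sigma_j$ be the ranking obtained from $\sigma$ by removing $v$ and reinserting it at position $j$. The function $g^*=\sum_{S\ni v}F_S$ lies in $\mathcal L_{N[v]}$ and satisfies $|g^*|\le\lambda$. Given $\sigma^{V\setminus\{v\}}$, the probability of position $j$ is proportional to $\exp g^*(\sigma_j)$.

**i) The estimator.** For $\eta>0$, let $\mathcal C_v$ consist of the functions with values in $\eta\mathbb Z\cap[-\lambda,\lambda]$ that depend on the partial ranking of $v$ and at most $d$ other items. Then $|\mathcal C_v|\le n^d(2\lambda/\eta+1)^{(d+1)!}$. Let $\hat g\in\mathcal C_v$ minimize the sample mean of
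$$\ell_g(\sigma)=-g(\sigma)+\log\Big(\frac1n\sum_{j=1}^ne^{g(\sigma_j)}\Big).$$

We have $|\ell_g|\le2\lambda$. By Hoeffding's inequality, $O(\lambda^2\eta^{-2}\log(n|\mathcal C_v|/\delta))$ samples make all sample means accurate to $\eta$, for all $v$, with probability at least $1-\delta$. Rounding $g^*$ toward zero gives a member of $\mathcal C_v$ and changes its loss by at most $2\eta$. Hence
$$\mathbb E_p[\ell_{\hat g}-\ell_{g^*}]\le4\eta.\tag{2}$$

**ii) A lower bound on the excess loss.** The function $f=\hat g-g^*$ lies in $\mathcal L_{K\cup\{v\}}$ for a set $K\not\ni v$ of size $m\le2d$. Let $\omega$ be the maximum of $|f(\alpha)-f(\alpha')|$ over rankings $\alpha,\alpha'$ of $K\cup\{v\}$ that induce the same order on $K$. Suppose $\omega>0$ and fix a maximizing pair. Let $I$ and $I'$ be the numbers of positions $j$ for which $\sigma_j$ induces $\alpha$ and $\alpha'$, respectively.

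Put $\Lambda(t)=\log\sum_j\exp\big((g^*+tf)(\sigma_j)\big)$. Given $\sigma^{V\setminus\{v\}}$, the expected excess loss is
$$\Lambda(1)-\Lambda(0)-\Lambda'(0)=\int_0^1(1-t)\Lambda''(t)\,dt.$$
Here $\Lambda''(t)$ is the variance of $f(\sigma_j)$ under a distribution that gives each $j$ probability at least $e^{-2\lambda}/n$. So $\Lambda''(t)\ge e^{-4\lambda}\omega^2II'/n^2$.

Under the uniform model, $\mathbb E[II']=n(n+1)/(m+2)!$. To see this, insert $v$ and a new item $v'$ into a uniform ranking of $V\setminus\{v\}$. Of the $n(n+1)$ equally likely ways, exactly $II'$ place $v$ as in $\alpha$ and $v'$ as in $\alpha'$. This event specifies one ranking of $m+2$ items.

The potentials meeting $K\cup\{v\}$ have total norm at most $\lambda(m+1)$, and deleting them makes the joint ranks of $K\cup\{v\}$ uniform. Since $II'$ is a non-negative function of these ranks, its expectation under $p$ is at least $e^{-2\lambda(m+1)}$ times its uniform expectation. With (2), this gives
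$$\omega^2\le 8\,(2d+2)!\,e^{(4d+6)\lambda}\,\eta.$$

**iii) The potentials.** Subtract from $f$ the function of $\sigma^K$ obtained by placing $v$ first. This preserves the potentials on sets containing $v$, and leaves a function of at most $2d+1$ items that is bounded by $\omega$. On such functions, taking a potential is a linear map whose norm is bounded in terms of $d$. Hence $\|\hat g_S-F_S\|_\infty\le C_d\,\omega$ for all $S\ni v$.

Take $\eta=c_{d,\lambda}\varepsilon^2$ with a small enough constant. Set $\widehat F_S=\hat g_S$, using the estimator of any fixed $v\in S$. Enumerating the classes $\mathcal C_v$ takes polynomial time. ∎

### B.6 Proof of Proposition 3.5 (Exact inference)

Encode the comparisons in $E$ by factors with values in $\{0,1\}$. The points of $[0,1]^V$ whose coordinates have a given order form a set of volume $1/n!$. Therefore
$$\sum_\sigma\prod_K\psi_K(\sigma^K)=n!\int_{[0,1]^V}\prod_K\psi_K(\text{order of }u_K)\,du.$$

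Apply variable elimination to the integral. Every intermediate factor has at most $t+1$ variables. On each of their at most $(t+1)!$ orders, it is a polynomial whose degree is at most the number of variables already integrated into it. Multiplication preserves this property, because different factors have absorbed disjoint sets of variables. Integration preserves it, because the integral splits into intervals whose endpoints are $0$, $1$, or remaining variables.

Each factor thus has $n^{O(t)}$ coefficients. Computing the sum with and without the factors for $E$ proves the claim. ∎

### B.7 Proof of Theorem 4.3 (Darmois–Skitovich theorem)

Let $X$ and $Y$ be the RRVs of $\bar\pi$ and $\bar\tau$. Let $N$ and $N'$ denote neighborhoods in the respective graphs. Sparsity and (R2) give three rules.

- **(a)** For $b\in P_c$, the value $D_{bc}$ is a function of $X_{N[c]}$, and this function is the same for all $b$. It is $F$ minus its value after lowering $X_c$ by one.
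- **(b)** If $m$ is the $\bar\tau$-later of $b$ and $c$, then $D_{bc}$ is a function of $Y_{N'[m]}$.
- **(c)** Suppose a run consists of $c$ and items of $P_c\setminus N(c)$. Permuting the latter while keeping $c$ in place leaves $X_{N[c]}$ unchanged.

In particular, (a) and (c) give, for distinct $b,z\in P_c\setminus N(c)$,
$$D_{bc}(\cdots z\,b\,c\cdots)=D_{zc}(\cdots b\,z\,c\cdots).\tag{3}$$

In parts i)–iii), assume $|P_c\setminus Q_c|\ge8d+4$. Split $(P_c\setminus Q_c)\setminus N(c)$ into the set $T$ of its $4d+2$ latest items in $\bar\tau$ and the set $Z$ of its other items. Then $|Z|\ge3d+2$. In $\bar\tau$, the item $c$ precedes $Z$, and $Z$ precedes $T$.

**i) For $b\in Z$, $D_{bc}$ depends only on the set of items ranked before $b$.** Let $\sigma$ contain the run $b\,c$, and obtain $\sigma^*$ by exchanging two other consecutive items. It suffices to prove $D_{bc}(\sigma)=D_{bc}(\sigma^*)$. Only one coordinate $Y_e$ changes. If $e\notin N'(b)$, then rule (b) applies.

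Otherwise, apply Lemma A.1 with $m=b$, $J=N'(b)$ and $U=T\setminus(N'(b)\cup N'(e))$. We obtain $z$, $\rho$ and $\rho^*$. Exchange $z$ and $b$ in these rankings to get $\tilde\rho$ and $\tilde\rho^*$. By (b) and (3),
$$D_{bc}(\sigma)=D_{bc}(\rho)=D_{zc}(\tilde\rho),\qquad D_{bc}(\sigma^*)=D_{bc}(\rho^*)=D_{zc}(\tilde\rho^*).$$
The exchange raises $Y_z$ by one in both rankings, so $Y(\tilde\rho)$ and $Y(\tilde\rho^*)$ still differ only at $e$. Since $e\notin N'[z]$, rule (b) shows that the right-hand sides are equal.

**ii) There is a constant $\theta$ with $D_{zc}\equiv\theta$ for all $z\in Z$.** By i), we can write $D_{zc}=\Phi(z,L)$, where $L$ is the set of items ranked before $z$.

First, $\Phi$ is invariant under relabeling $Z$. Given $(z,L)$ and a transposition $t$ of $Z$, choose a ranking representing $(z,L)$ in which $z$, $c$ and the transposed items form a run. Rules (a) and (c) give $\Phi(t(z),t(L))=\Phi(z,L)$.

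Next, let $z_1$ be the $\bar\tau$-earliest item of $Z$, and choose $z_2\in Z\setminus N'[z_1]$. Moving $z_2$ across the run $z_1\,c$ changes only $Y_{z_2}$. By (b), $\Phi(z_1,L)$ does not depend on whether $z_2\in L$. By relabeling, the same holds for any two distinct items of $Z$. Hence $\Phi(z,L)=\Phi(z,L\setminus Z)$, and by relabeling again this value does not depend on $z$. Denote it by $\Phi_0(L\setminus Z)$.

Finally, let $w\notin Z\cup\{c\}$. Since $|Z|\ge3d+2$, there is
$$z\in Z\setminus\big(N'[z_1]\cup N'(w)\cup N'(c)\big).$$
If $w$ follows $z$ in $\bar\tau$, then moving $w$ across the run $z\,c$ changes only $Y_w$. If $w$ precedes $z$ in $\bar\tau$, replace the run $w\,z\,c\,z_1$ by $z_1\,z\,c\,w$. This preserves $Y_z$, because $w,c,z_1\in Q_z$, and it changes at most $Y_w$, $Y_c$ and $Y_{z_1}$.

In both cases $Y_{N'[z]}$ is unchanged. Thus $\Phi_0$ does not depend on whether its argument contains $w$. As $w$ was arbitrary, $\Phi_0$ is a constant $\theta$.

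**iii) $D_{bc}\equiv\theta$ for all $b\in(P_c\cap Q_c)\setminus N(c)$.** Let $\sigma$ contain the run $b\,c$. Apply Lemma A.1 with $\sigma^*=\sigma$, $m=c$, $J=N'(c)$ and $U=Z\setminus N'(c)$. By (b), (3) and ii), we get $D_{bc}(\sigma)=D_{bc}(\rho)=\theta$.

**iv) All exceptions are recent predecessors.** Now assume only $\mathrm{dis}(c)\ge8d+4$. There are a constant $\theta$ and a set $E\supseteq N(c)$ of size at most $10d+3$ such that $D_{bc}\equiv\theta$ for all $b\in P_c\setminus E$:

- If $|P_c\setminus Q_c|\ge8d+4$, take $E=N(c)\cup T$ and use ii) and iii).
- Otherwise, $|P_c\setminus Q_c|\le8d+3$ and $|Q_c\setminus P_c|\ge8d+4$. Take $E=(P_c\setminus Q_c)\cup N(c)\cup N'(c)$ and use iii) with the two orderings exchanged.

Let $\pi(c)-\pi(b)>10d+3$, and let $\sigma$ contain the run $b\,c$. Some $y\notin E$ satisfies $\pi(b)\le\pi(y)<\pi(c)$. If $y=b$, then $D_{bc}(\sigma)=\theta$.

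Otherwise, change $X_y$ to the rank of $b$ in $\sigma^{P_y\cup\{y\}}$, keep all other coordinates, and call the result $\sigma'$. By (R1), the items inserted after $y$ keep their ranks, and $y$ takes the former rank of $b$. So $\sigma'$ contains the run $y\,c$. Since $y\notin N[c]$, rule (a) gives $D_{bc}(\sigma)=D_{yc}(\sigma')=\theta$.

Thus $c$ is $(10d+3)$-geometric for $\bar\pi$, and by symmetry also for $\bar\tau$. ∎

### B.8 Proof of Corollary 4.4

Suppose that $\mathrm{dis}(c)\ge8d+4$, so that $c$ is $(10d+3)$-geometric. The ratios depend only on the coordinates in $N[c]$. We may therefore assume that every non-neighbor inserted after $c$ is inserted in the last position.

The set of ranks occupied by $P_c\cup\{c\}$ does not depend on $x_c$, and it now has at most $d$ interruptions. For all but $d$ values of $x_c$, raising $x_c$ by one therefore exchanges two consecutive items, namely $c$ and the item of rank $x_c$ in $\sigma^{P_c}$. That item is among the last $10d+3$ predecessors of $c$ for at most $10d+3$ values of $x_c$. All remaining ratios equal $e^{\theta_c}$, contrary to the hypothesis. ∎

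### B.9 Proof of Theorem 4.5 (Unrelated orderings)

**i) The factorization.** Call a pair *distant* if its positions in $\bar\pi$ differ by more than $10d+3$. By Theorem 4.3, there are constants $\theta_v$ such that $F'=F-\sum_v\theta_vX_v$ is unchanged by exchanging a consecutively ranked distant pair. The function $F'$ is still a sum over the cliques of $G$.

Let $\sigma_v$ list $P_v\cup\{v\}$ in the order of $\sigma$, followed by the other items in the order of $\bar\pi$. Define $\sigma_v^-$ in the same way using $P_v$. Put $f_v(\sigma)=F'(\sigma_v)-F'(\sigma_v^-)$. By telescoping, $F'-\sum_vf_v$ is constant.

The rankings $\sigma_v$ and $\sigma_v^-$ arise from $\sigma$ by setting coordinates of $X$ to their maximal values, and they differ only in $X_v$. So $f_v$ is a function of $X_{N[v]}$.

Exchange consecutive items $b,a$ with $\pi(b)<\pi(a)$ and $(b,a)\notin E_v$. If $a\notin N[v]$, then $f_v$ is unchanged. Otherwise the pair is distant. Each of $\sigma_v$ and $\sigma_v^-$ is then either unchanged or undergoes the same consecutive exchange, so $f_v$ is again unchanged.

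Any two rankings are connected by consecutive exchanges of pairs on which they disagree. Hence $f_v$ depends only on the comparisons in $E_v$, and we take $\psi_v=e^{f_v}$.

**ii) Reversal.** For $n\ge16d+8$, we have $\mathrm{dis}(v)=\max\{\pi(v)-1,\ n-\pi(v)\}\ge8d+4$. The first item $b$ of $\bar\pi$ is $(10d+3)$-geometric for $\bar\tau$, with a constant that we denote by $-\theta$. Comparing the two expressions for the odds of $b$ against $c$ gives $\theta_c=\theta$ whenever $\pi(c)>10d+4$. Definition 4.2 leaves the other $\theta_c$ unconstrained, so they can also be set to $\theta$.

Now let $d=0$ and $\pi(c)>4$. Every value $X_c\ge2$ occurs in a ranking containing the run $b\,c$. So the term of $F$ involving $X_c$ is $\theta X_c$ plus a constant, and $F-\theta\sum_vX_v$ depends only on the partial ranking of the first four items of $\bar\pi$.

By symmetry, $F+\theta\sum_vY_v$ depends only on the partial ranking of the last four items. These two functions differ by a constant, because $X_v+Y_v=\sigma(v)+1$. Since $n\ge8$, the two sets of items are disjoint, so both functions are constant by Lemma 2.2. Thus $p$ is a Mallows model. ∎
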